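# Non-Crossing Constraints Can Cost Nearly Half the Smoothness in Nonparametric Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional quantile functions never cross, and their estimates are often forced to share this property. We show that this correct prior knowledge can lower the rate of convergence. The cause lies in approximation theory. Ordered families of arbitrarily many $C^r$ functions on $\mathbb R^d$ can be approximated on a cube by ordered polynomials with the unconstrained order $r$ if and only if $d=1$ or $r\le4$. For all $d,r\ge2$ the order lies between $r/2+1$ and $r/2+\frac52\sqrt r$.

We then study the Gaussian kernel estimator of Takeuchi, Le, Sears and Smola. We assume uniform inputs, $C^r$ quantile functions, and conditional densities which are bounded below on their supports and whose maxima are integrable over the inputs. Fitting each level separately to $m$ observations and sorting gives excess pinball risk at most $m^{-2r/(2r+d)+o(1)}$. For $d\ge5$ and $r\ge12$ we construct one distribution on which the constrained estimator is slower by a power of $m$. This holds for grids of levels in $[1/4,3/4]$ with spacing between $1/m$ and $1/\sqrt m$, for every kernel width, and for every regularization constant above a fixed negative power of $m$. As $r\to\infty$, the best worst-case rate in this range is the one belonging to smoothness $(1/2+o(1))r$.

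**Keywords:** quantile estimation, non-crossing constraints, kernel methods, shape preserving approximation, rates of convergence

## 1. Introduction

A family of conditional quantile functions describes how the distribution of $y$ changes with $x$. Each of them is usually estimated by minimizing the pinball loss (Koenker and Bassett, 1978), and separate fits may cross. Takeuchi et al. (2006), building on Takeuchi and Furuhashi (2004), estimate all levels in one kernel quadratic program with order constraints. Related methods are due to Bondell et al. (2010), Liu and Wu (2011), and Aubin-Frankowski and Szabó (2020). The main alternative is to sort the separate fits afterwards (Chernozhukov et al., 2010).

### 1.1 Motivation

The true quantiles satisfy the constraints, so one expects the constraints to be harmless. Several known facts point this way:

- Takeuchi et al. (2006) observe similar test errors with and without constraints, using two or three levels at a time.
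- For linear models and finitely many levels, the constrained and unconstrained estimates are asymptotically equivalent (Bondell et al., 2010).
- A smooth monotone function of one variable can be approximated by monotone polynomials at the unconstrained rate (DeVore, 1977). See Kopotun et al. (2011) for a survey, and Gal and Gal (2004) for second order estimates in several variables.

For a single quantile function with $r$ derivatives in $d$ variables, Gaussian kernels essentially attain the rate $m^{-2r/(2r+d)}$ of Stone (1982), under conditions on the density (Eberts and Steinwart, 2013). We ask whether this rate survives the constraints. Our aims are:

- To decide exactly when order constraints lower the order of polynomial approximation. They do so if and only if $d\ge2$ and $r\ge5$ (Theorem 8).
- To determine the loss. In each dimension $d\ge2$ it is asymptotically half the smoothness. For fixed $r$ and $d\to\infty$ we find the order to within one derivative (Theorem 8).
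- To show that the kernel estimator suffers this loss, even when tuned by an oracle over all widths and all polynomially large or small regularization constants. This is proved for $d\ge5$, $r\ge12$ and fine grids of levels, in a class where sorting keeps the usual rate (Theorems 9 and 10).

The last result uses a growing number of levels and noise whose scale degenerates on a set of measure zero. Theorem 9 shows that no loss occurs with a bounded number of levels or with bounded densities. We know of no earlier separation in rate between constraining and sorting when the quantile functions are smooth.

### 1.2 Notation and Basic Definitions

Let $r,d\ge1$ be integers and $\mathcal X=[-1,1]^d$. The norm $\|f\|_{C^r}$ is the largest supremum over $\mathbb R^d$ of a derivative of order at most $r$. A cube of radius $h$ has side $2h$, and $\langle f\rangle_Q$ is the mean of $f$ over $Q$. Constants $c,C>0$ may depend on $r$, $d$ and other fixed parameters. They never depend on a scale, the sample size, or the number of functions.

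**Definition 1 (Order of Non-Crossing Approximation)** *A chain is a finite sequence $f_1\le\dots\le f_n$ of functions on $\mathbb R^d$ with $\|f_j\|_{C^r}\le1$. Let*
$$E_N=\sup_{\text{chains}}\ \inf_{g_1\le\dots\le g_n}\ \max_j\ \sup_{\mathcal X}|f_j-g_j|,$$
*where $n$ is arbitrary and the $g_j$ are polynomials of degree at most $N$, ordered on $\mathcal X$. The order $\gamma(r,d)$ is the supremum of all $\gamma$ with $E_N=O(N^{-\gamma})$.*

The classical case $n=1$ shows that $\gamma(r,d)\le r$. We use two more standard facts (see DeVore and Lorentz, 1993). First, Taylor's theorem and the equivalence of norms on polynomials give, on a cube $Q$ of radius $h$,
$$\max_{|\alpha|\le R}h^{|\alpha|}\sup_Q|\partial^\alpha f|\le C_R\Big(\langle|f|\rangle_Q+h^R\max_{|\alpha|=R}\sup_Q|\partial^\alpha f|\Big).\tag{1}$$
Second, there are linear operators $S_\omega$ such that, for all $s$ and all $v$ supported in $2\mathcal X$,
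$$\sup_{\mathcal X}|S_\omega v-v|\le C_s\,\omega^s\|v\|_{C^s}.\tag{2}$$
De la Vallée Poussin means of Chebyshev expansions provide such operators with values in the polynomials of degree at most $1/\omega$. A smooth Fourier cutoff at frequency $1/\omega$ provides them with values in the reproducing kernel Hilbert space $\mathcal H_\omega$ of
$$k_\omega(x,\tilde x)=\exp\big(-|x-\tilde x|^2/2\omega^2\big).$$
In the latter case the Fourier formula for the norm gives $\|S_\omega v\|^2_{\mathcal H_\omega}\le C\omega^{-d}\|v\|_{L_2}^2$.

Throughout, $\chi$ is a smooth function which equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is even and nonincreasing on $[0,\infty)$.

### 1.3 An Example

Consider the quartics $G=(u_2-u_1^2)^2+u_2^4$ and $P=c_0u_1u_2^3$, with $c_0$ small. On the parabola $u_2=u_1^2$ they equal $u_1^8$ and $c_0u_1^7$. Hence the functions $jG+(-1)^jP$ cross near the origin. Subtracting $c_0\chi(u_1)u_1^7$ from $P$ removes the crossings.

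Now shrink the picture. The correction has order seven, so it becomes very small and narrow while all $C^5$ norms stay bounded. An unconstrained approximation can ignore it. An ordered approximation of limited resolution must either give up the much larger term $P$, or add a small margin at every level, and these margins accumulate. Section 3 turns this into the bound $\gamma(5,2)\le4.8$.

## 2. Non-Crossing Approximation

We begin with the positive results. We reduce the problem to a single cube and then pass to its dual.

### 2.1 Localization

Call $\gamma\le r$ *locally attainable* if, for every chain and every cube $Q$ of radius $h\le1$, there are polynomials $p_j$ of degree at most $r$ which are ordered on $Q$ and satisfy $|p_j-f_j|\le Ch^\gamma$ there.

**Lemma 2 (Localization)** *Let $\gamma$ be locally attainable, let $\eta\in(0,1)$, and let $S_\omega$ satisfy (2). For every chain and all small $\omega$ there are constants $b_j$ and functions $v_j$, bounded by $C$ and supported in $2\mathcal X$, such that the functions $S_\omega v_j+b_j$ are ordered on $\mathcal X$ and lie within $C\omega^{(1-\eta)\gamma}$ of $f_j$ there.*

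**Proof** Put $h=\omega^{1-\eta}$. Cover $\mathcal X$ by $O(h^{-d})$ cubes $Q$ of radius $h$ with bounded overlap. Take a subordinate nonnegative partition of unity with $\|\varphi_Q\|_{C^s}\le C_sh^{-s}$. With the local polynomials $p_{j,Q}$, set
$$v_j=\sum_Q\varphi_Q\,p_{j,Q},\qquad b_j=h^{r+d}\sum_Q\langle p_{j,Q}\rangle_Q.$$
An increment $p=p_{j+1,Q}-p_{j,Q}$ is nonnegative on $Q$, so $\|\varphi_Qp\|_{C^s}\le C_sh^{-s}\langle p\rangle_Q$. For large $s$, (2) gives $S_\omega(\varphi_Qp)\ge-h^{r+d}\langle p\rangle_Q$ on $\mathcal X$. Summing over $Q$ proves the ordering. Finally, on $\mathcal X$ we have $|v_j-f_j|\le Ch^\gamma$ and $|b_j|+|S_\omega v_j-v_j|\le Ch^r$. ■

Restoring a constraint by a small margin is an old device (Shisha, 1965). Here it matters that the margins are proportional to the increments, so that their sum does not grow with $n$.

### 2.2 Dual Problem

Fix a cube $I$ centered at $0$. Let $\mathcal V$ be the polynomials up to some degree, with the supremum norm on $I$. Let $\mathcal D$ be the set of linear functionals $\Lambda$ on $\mathcal V$ with $\Lambda(1)=1$ and with $\Lambda(p)>0$ for every nonzero $p\ge0$ on $I$. These are the normalized interior points of the dual cone. Each is integration against some probability measure on $I$.

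**Lemma 3 (Duality)** *Let $T_1,\dots,T_n\in\mathcal V$, and let $\Phi_1\le\dots\le\Phi_n$ be functions on $\mathcal D$. Assume that each $\Lambda\mapsto\Phi_j(\Lambda)-\Lambda(T_j)$ is bounded by $\delta$ in absolute value and $\delta$-Lipschitz. Then there are $p_j\in\mathcal V$, ordered on $I$, with $\|p_j-T_j\|\le3\delta$.*

**Proof** Extend $\Phi_j$ homogeneously to nonnegative multiples of $\mathcal D$. Then $\Phi_j(\Lambda)-\Lambda(T_j)$ is $3\delta$-Lipschitz.

Suppose the claim fails. The increment vectors $(p_{j+1}-p_j)_j$ with $\|p_j-T_j\|\le3\delta$ then form a compact convex set which misses the cone of nonnegative increments. Strict separation yields $\Lambda_1,\dots,\Lambda_{n-1}$ in the dual cone with
$$\max\sum_j\Lambda_j(p_{j+1}-p_j)<0.$$
After a small perturbation they are interior points. With $\Lambda_0=\Lambda_n=0$, the maximum equals
$$\sum_{j=1}^n\big[(\Lambda_{j-1}-\Lambda_j)(T_j)+3\delta\|\Lambda_{j-1}-\Lambda_j\|\big]\ge\sum_{j=1}^n\big[\Phi_j(\Lambda_{j-1})-\Phi_j(\Lambda_j)\big].$$
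The right side is $\sum_{j<n}[\Phi_{j+1}(\Lambda_j)-\Phi_j(\Lambda_j)]\ge0$, a contradiction. ■

### 2.3 Attainable Orders

**Lemma 4** *The order $r/2+1$ is locally attainable for all $r\ge2$. The order $r$ is locally attainable if $d=1$ or $r\le4$.*

**Proof** Rescale $Q$ to $I$. For a member $f$ of the chain, derivatives of order $i\le r$ become $O(h^i)$. Let $Tf$ be its Taylor polynomial of degree $r-1$ at $0$, so that $|f-Tf|\le\delta_0:=Ch^r$ on $2I$. We construct functions $\Phi_f$ which increase with $f$ and apply Lemma 3.

*The order $r/2+1$.* Let $\mathcal V$ have degree $r-1$ and put $\varepsilon=h^{r/2-1}$. If $\Lambda$ has barycenter $\bar x$, define
$$\Lambda'=(1-\varepsilon)\Lambda+\varepsilon\langle\cdot\rangle_{\bar x+I},\qquad\Phi_f(\Lambda)=\sup\{\Lambda'(p):p\in\mathcal V,\ p\le f\text{ on }2I\}.$$
Only those $p$ with $\Lambda'(p)\ge\Lambda'(Tf)-\delta_0$ matter. For them $Tf+\delta_0-p$ is nonnegative on $2I$ and has mean at most $2\delta_0/\varepsilon$ over $\bar x+I$. So the supremum may be restricted to $\|p-Tf\|\le C\delta_0/\varepsilon$, a condition not involving $\Lambda$. Hence $\Phi_f(\Lambda)-\Lambda'(Tf)$ has size and Lipschitz constant $O(h^r/\varepsilon)$.

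Since $\Lambda'$ and $\Lambda$ agree on affine functions, $\Lambda'(Tf)-\Lambda(Tf)$ has size and Lipschitz constant $O(\varepsilon h^2)$. Both bounds are $O(h^{r/2+1})$.

*The case $d=1$, $r\ge2$.* Let $\Phi_f(\Lambda)=\max\{\Lambda(p):p\le f\text{ on }I,\ \deg p<r\}$. The maximum exists by strict positivity of $\Lambda$. As in one-sided approximation (Bojanic and DeVore, 1966), a maximizer $p$ touches $f$ at least $r$ times, with interior contacts counted twice.

Indeed, otherwise some nonzero $\tilde p\ge0$ of degree less than $r$ vanishes at all contacts. Choose $s>0$ with $\Lambda(\tilde p-s)>0$. Then $p+t(\tilde p-s)$ is a better minorant for small $t>0$.

Thus $p$ is a Hermite interpolant of $f$, and $\|p-Tf\|\le Ch^r$. Restricting the maximum to such $p$ shows that Lemma 3 applies with $\delta=Ch^r$.

*The case $r\le4$.* For $r=1$ use the constants $f_j(0)$. For $r=2$ we have $r/2+1=r$. The cases $r=3,4$ are proved in Appendix A. ■

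## 3. Limits of Non-Crossing Approximation

We now make the example of Section 1.3 quantitative and generalize it.

### 3.1 Templates

**Definition 5 (Template)** *A template consists of positive integer weights $w_1=1,w_2,\dots,w_{d_0}$, an integer $J\ge1$, a constant $c_0>0$, and polynomials $G,P$ on $\mathbb R^{d_0}$ such that:*

1. *On the curve $\mathbf c(s)=(s^{w_1},\dots,s^{w_{d_0}})$ we have $P=c_0s^J$, and $G=O(s^{J+1})$ as $s\to0$.*
2. *The function $H(u)=P(u)-c_0\chi(u_1)u_1^J$ satisfies $5|H|\le G$ on $\mathbb R^{d_0}$.*

We need $J$ to be much larger than the degrees of $G$ and $P$. Sums of squared binomials which vanish to high order along a curve are familiar from the study of Łojasiewicz exponents (Kollár, 1999).

**Lemma 6** *For small $c_0$ the following are templates.*

*(a) For $k_1\ge k_2\ge2$: weights $(1,k_1)$, $J=k_1(2k_2-1)+1$, and*
$$G=(u_2-u_1^{k_1})^2+u_2^{2k_2},\qquad P=c_0u_1u_2^{2k_2-1}.$$

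*(b) For $d_0\ge2$: weights $w_i=i$, $J=2d_0+1$, and*
$$G=\sum_{i<d_0}(u_{i+1}-u_1u_i)^2+u_1^2u_{d_0}^2,\qquad P=c_0u_1u_{d_0}^2.$$

**Proof** The first property follows by substitution. It remains to show $|H|\le CG$ when $c_0=1$.

(a) On $[-1,1]^2$ put $e=u_2-u_1^{k_1}$ and $v=\max(|u_2|,|u_1|^{k_1})$. Then $v\le|u_2|+|e|$, and
$$|H|\le C|e|v^{2k_2-2}\le C(e^2+v^{2k_2})\le CG.$$
Moreover $G$ vanishes only at $0$, and $u_1^{2k_1}\le2G+2$. So outside this square $G\ge c(1+u_1^{2k_1}+u_2^{2k_2})$. This dominates $|H|$ because $k_1\ge k_2$.

(b) If $|u_1|\le1$, induction gives $u_{d_0}=u_1^{d_0}+e$ with $|e|\le C\sqrt G$. Hence $|u_1|^{d_0+1}\le C\sqrt G$, and $H=2u_1^{d_0+1}e+u_1e^2=O(G)$.

If $|u_1|\ge1$, then $|P|\le G$, $|u_{d_0}|\le\sqrt G$ and $|u_i|\le|u_{i+1}|+\sqrt G$. Thus $1\le|u_1|\le C\sqrt G$, and $CG$ also dominates the bounded function $P-H$. ■

### 3.2 Accumulation of Margins

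Fix a template with $d_0\le d$. Let $n$ be an integer and $\sigma=n^{-1/J}$. On a cube $Q$ with center $x^0$ and radius $h$, introduce coordinates $u$ by
$$x_i-x_i^0=h\sigma^{w_i}u_i\quad(i\le d_0),\qquad x_i-x^0_i=h_iu_i\quad(i>d_0),$$
where $0<h_i\le h$. The *core* of $Q$ is the box $u\in[-1,1]^d$. A subset is $\kappa$-*dense* in the core if it comes within $\kappa$ of each point of the core, in the coordinates $u$.

**Lemma 7 (Accumulation)** *Let $R>\max(J,\deg G,\deg P,2)$. There are $\kappa,c>0$ such that the following holds for all large $n$ and all $a>0$. Let $j$ range over the integers in $[n/3,2n/3]$, and assume:*

1. *On $Q$ we have $f_j=t_j(aG+\pi)+(-1)^jaH$. Here $0\le t_{j+1}-t_j\le2$, and $\pi$ is a polynomial of degree at most $2$ with $0\le\pi\le\kappa a$ on the core.*
2. *The functions $g_j$ satisfy $h^R|\partial^\alpha g_j|\le\kappa a$ on $Q$ for $|\alpha|=R$, with derivatives taken in $x$.*
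3. *We have $g_j\le g_{j+1}$ on a $\kappa$-dense subset of the core.*

*Then $\frac1n\sum_j\langle|g_j-f_j|\rangle_Q\ge c\,na$.*

**Proof** *Two test functionals.* For $0<s\le1/J$, put mass $2^{1-J}\binom Ji$ at $u=(\mathbf c(is),0)$, for $0\le i\le J$. The points with $J-i$ even form a probability measure $\rho_+$, and the others form $\rho_-$. Their difference is a multiple of the $J$-th finite difference along the curve. Hence
$$\Gamma:=\rho_+(P)-\rho_-(P)=c_02^{1-J}J!\,s^J,\qquad\rho_\pm(G)=O(s^{J+1}).$$
Put $\Lambda_\pm=\rho_\pm+\delta\langle\cdot\rangle_{\rm core}$. Choosing first $s$, then $\delta$, then $\kappa$ small, we obtain
$$\Lambda_\pm(aG+\pi)\le a\Gamma/4.\tag{3}$$

*Use of the constraints.* Let $p$ be a polynomial of degree less than $R$ with supremum norm $1$ on the core. Suppose that it is nonnegative on a $\kappa$-dense subset. Then $p\ge-C\kappa$ on the core, and $\langle p\rangle_{\rm core}\ge c-C\kappa$. So $\Lambda_\pm(p)\ge0$ if $\kappa$ is small.

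We apply this to the Taylor polynomial of $g_{j+1}-g_j$, increased by $C\kappa a$. After decreasing $\kappa$ again,
$$\Lambda_\pm(g_{j+1}-g_j)\ge-C\kappa a\ge-a\Gamma/4.\tag{4}$$

*The errors.* Let $F_j=t_j(aG+\pi)+(-1)^jaP$. This is a polynomial of degree less than $R$ within $Ca$ of $f_j$. Put $e_j=g_j-F_j$ and $\epsilon_j=a+\langle|g_j-f_j|\rangle_Q$.

By (1), $h^{|\alpha|}|\partial^\alpha e_j|\le C\epsilon_j$ on $Q$ for $|\alpha|\le R$. So $t\mapsto e_j(x^0+h(\mathbf c(t),0))$ has $J$-th derivative $O(\epsilon_j)$ on $[0,1]$. The functional $\Lambda_+-\Lambda_-$ takes its $J$-th difference with step $\sigma s$. Since $\sigma^J=1/n$,
$$|\Lambda_\pm(e_j)|\le C\epsilon_j,\qquad|\Lambda_+(e_j)-\Lambda_-(e_j)|\le C\epsilon_j/n.\tag{5}$$

*Summation.* Write $\Lambda_j$ for $\Lambda_+$ when $j$ is even and for $\Lambda_-$ when $j$ is odd. By (3),
$$\Lambda_j(F_{j+1}-F_j)\le-a\Gamma/2-(-1)^ja\big(\Lambda_+(P)+\Lambda_-(P)\big).$$
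Let $\bar\epsilon=\frac1n\sum_j\epsilon_j$. Choose $j_1$ in the first third and $j_2$ in the last third of the index range with $\epsilon_{j_1},\epsilon_{j_2}\le C\bar\epsilon$. The alternating terms have a bounded sum, so (4) gives
$$\sum_{j_1\le j<j_2}\Lambda_j(e_{j+1}-e_j)\ge(j_2-j_1)a\Gamma/4-Ca\ge c\,na.$$
Summation by parts and (5) bound the left side by $C\bar\epsilon$. For large $n$ the term $a$ in $\epsilon_j$ is negligible against $na$, and the claim follows. ■

### 3.3 The Order of Approximation

It remains to fit a template into the unit ball of $C^r$. The weight of a monomial $u^\alpha$ is $\sum_iw_i\alpha_i$. Call $\beta\ge1$ *admissible* if every monomial of $G$ and $P$ satisfies
$$\beta\cdot\text{degree}+\text{weight}\le(\beta+1)r-J.\tag{6}$$
Put $h=\sigma^\beta$ and $a=(h\sigma)^r$, so that
$$na=h^{\gamma_0},\qquad\gamma_0:=r-\frac{J-r}{\beta}.$$
Let $\zeta\ge0$ be a smooth function of $x_1,\dots,x_{d_0}$ which equals $1$ on $[-\frac12,\frac12]^{d_0}$ and is supported in $[-1,1]^{d_0}$. With $u_i=x_i/(h\sigma^{w_i})$, define $A_n=na\,\zeta G$ and $B_n=a\,\zeta H$.

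By (6), the polynomials $naG$ and $aP$ have bounded coefficients in $x$. The function $a(P-H)$ has $C^r$ norm at most $Ca(h\sigma)^{-r}=C$. Therefore
$$\|A_n\|_{C^r}+\|B_n\|_{C^r}\le C,\qquad5n|B_n|\le A_n.\tag{7}$$
For template (a), condition (6) reads
$$\beta(r-2k_1)\ge J+2k_1-r,\qquad\beta(r-2k_2)\ge J+2k_1k_2-r.\tag{8}$$

**Theorem 8 (Order of Non-Crossing Approximation)** *We have $\gamma(r,d)=r$ if and only if $d=1$ or $r\le4$. For all $d,r\ge2$,*
$$\frac r2+1\ \le\ \gamma(r,d)\ \le\ \frac r2+\min\Big\{\frac52\sqrt r,\ \ 2+\frac{r^2}{4d}\Big\}.$$

**Proof** The lower bounds on $\gamma(r,d)$ follow from Lemmas 2 and 4.

We next show that $\gamma(r,d)\le\gamma_0$ for every admissible $\beta$. By (7), the functions $f_j=(j/n)A_n+(-1)^jB_n$, $1\le j\le n$, form a chain up to a constant factor. Given $N$ and $\eta>0$, choose $n$ so that $h\asymp N^{-1-\eta}$.

Let $g_j$ be ordered polynomials of degree at most $N$ within $1$ of $f_j$. By Bernstein's inequality their derivatives of order $R$ are $O(N^R)$ on $\frac12\mathcal X$. Since $a\ge h^{2r}$, the second hypothesis of Lemma 7 holds for large fixed $R$ and large $N$. With $t_j=j$ and $\pi=0$ we get $E_N\ge cN^{-(1+\eta)\gamma_0}$. Now let $\eta\to0$.

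Three choices of parameters finish the proof.

*Failure for every $r\ge5$.* Take template (a) with $k_2=2$ and $k_1=\lceil r/2\rceil-1$. Then $2k_1,2k_2<r$, so (8) holds for large $\beta$. Since $J=3k_1+1>r$, we have $\gamma_0<r$.

*The first upper bound.* It is trivial for $r<16$. Otherwise take template (a) with
$$k_1=\lfloor r/4\rfloor,\qquad k_2=\lfloor\sqrt r\rfloor,\qquad\beta=\frac{4k_1k_2}{r-2k_2}.$$
The left sides of (8) are at least $2k_1k_2$ and $4k_1k_2$, and the right sides are at most these numbers. Since $r\le5k_1$, we have $J-r\ge2k_1(k_2-3)$. Using $r\le k_2^2+2k_2$,
$$\gamma_0\le r-\Big(1-\frac3{k_2}\Big)\Big(\frac r2-k_2\Big)=\frac r2+k_2+\frac{3r}{2k_2}-3\le\frac r2+\frac52\sqrt r.\tag{9}$$

*The second upper bound.* It is trivial unless $4<r<2d+1$. In that range take template (b) with $d_0=d$. All monomials have degree at most $4$ and weight at most $J+1$, so $\beta=2J/(r-4)$ is admissible. It gives $\gamma_0=r/2+2+r(r-4)/(2J)$, with $J=2d+1$. ■

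## 4. Theoretical Analysis of the Kernel Estimator

We now show that this loss governs the rate of the constrained estimator.

### 4.1 Estimators and Performance Measure

Let $\mathcal P(r,d,M)$ be the following class of distributions. The input $x$ is uniform on $\mathcal X$, and $y=\mu_\xi(x)$ with $\xi$ uniform on $[0,1]$ and independent of $x$. The quantile functions $\mu_\tau$ are defined on $\mathbb R^d$, are nondecreasing and continuously differentiable in $\tau$, and satisfy
$$\|\mu_\tau\|_{C^r}\le M,\qquad\frac1{D(x)}\le\partial_\tau\mu_\tau(x)\le M\ \text{ on }\mathcal X,\qquad\mathbf E\,D(x)\le M.$$
Thus the conditional density lies between $1/M$ and $D(x)$ on its support.

We observe $m$ independent pairs $(x_i,y_i)$. The set of levels $\mathcal T$ consists of the multiples of $1/q$ in $[\frac14,\frac34]$, for an integer $4\le q\le m$. Let $l_\tau(t)=\tau t+\max(-t,0)$ be the pinball loss. Consider
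$$\text{minimize}\quad\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\Big[\frac1m\sum_{i=1}^ml_\tau\big(y_i-f_\tau(x_i)\big)+\frac\lambda2\|g_\tau\|^2_{\mathcal H_\omega}\Big],\qquad f_\tau=g_\tau+b_\tau,\tag{10}$$
with unregularized offsets $b_\tau$.

The *constrained estimate* minimizes (10) subject to $f_\tau\le f_{\tau'}$ on a set $Z$ whenever $\tau<\tau'$. We allow any $Z$ with $\{x_1,\dots,x_m\}\subset Z\subset\mathcal X$. For finite $Z$ this is problem (9) of Takeuchi et al. (2006). The *sorted estimate* minimizes (10) without constraints and then sorts the values at each $x$.

We measure the excess pinball risk
$$\mathcal E(f)=\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\mathbf E\big[l_\tau(y-f_\tau(x))-l_\tau(y-\mu_\tau(x))\big].$$
Given $x$, an error $\Delta=f_\tau(x)-\mu_\tau(x)$ costs $\int_0^\Delta(F(\mu_\tau(x)+s\mid x)-\tau)\,ds$, where $F$ is the conditional distribution function. If $\partial_\tau\mu_\tau(x)\le v$ at all levels, the integrand has absolute value at least $\min(|s|/v,1/4)$. Hence (compare Steinwart and Christmann, 2011)
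$$\frac{c\,\Delta^2}{v+|\Delta|}\le\text{cost}\le\frac{D(x)\Delta^2}2.\tag{11}$$
The left side is convex in $|\Delta|$.

Fix $K,\eta>0$, put $L=m^\eta$, and assume $\lambda\ge m^{-K}$. Comparison with the zero function shows that a minimizer $\hat f$, constrained or not, has $\|\hat g_\tau\|^2_{\mathcal H_\omega}\le Cm^{K+1}$. The reproducing property gives $|\partial^\alpha g|\le C_\alpha\omega^{-|\alpha|}\|g\|_{\mathcal H_\omega}$. So for a sufficiently large fixed $R$ and all large $m$,
$$h^R|\partial^\alpha\hat f_\tau|\le m^{-3r}\qquad\text{whenever }|\alpha|=R\text{ and }h\le\omega/L.\tag{12}$$

### 4.2 Upper Bounds

**Theorem 9** *Let the distribution belong to $\mathcal P(r,d,M)$, and take $\lambda=1/m$ and $\omega=m^{-1/(2\gamma+d)}$. For every $\eta>0$ and all large $m$, with probability at least $1-1/m$,*
$$\mathcal E(\hat f)\le m^{-2\gamma/(2\gamma+d)+\eta}$$
*in each of the following cases:*

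1. *The sorted estimate, with $\gamma=r$.*
2. *The constrained estimate, with $\gamma=r/2+1$, if $r\ge2$.*
3. *The constrained estimate, with $\gamma=r$, if $d=1$, or $r\le4$, or $q$ is bounded, or $D$ is bounded.*

**Proof** It suffices to prove the bound with $L^C$ in place of $m^\eta$, where $C$ depends only on $r$ and $d$.

*Concentration.* Tile $\mathcal X$ by cubes $Q$ of radius $h\in[\omega/2L,\omega/L]$, and put $\theta^2=\log m/(mh^d)$. For small $\eta$ we have $\theta\to0$.

Fix $\tau$, $Q$ and a polynomial $p$ of degree less than $R$, and let $v=\sup_Q|p-\mu_\tau|$. The excess loss of $p$, multiplied by the indicator of $Q$, is bounded by $v$ and has variance at most $v^2\Pr(Q)$. By Bernstein's inequality, its sample mean is within $Cv\theta\Pr(Q)$ of its expectation with high probability. A union bound makes this simultaneous, with probability $1-1/m$, over $\tau$, $Q$, and an $m^{-3r}$-net of the polynomials bounded by $2m^2$ on $Q$. This net has polynomial size.

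Now let $f$ satisfy (12) and $|f_\tau|\le m^2$. On each cube $f_\tau$ is within $Cm^{-3r}$ of the net. Put $e=\langle|f_\tau-\mu_\tau|\rangle_Q$. Applying (1) to $f_\tau$ minus the Taylor polynomial of $\mu_\tau$ gives
$$\sup_Q|f_\tau-\mu_\tau|\le C(e+h^r).$$
By (11) and Jensen's inequality, $Q$ contributes at least $c\Pr(Q)e^2/(1+e)$ to the excess risk at level $\tau$. For small $\theta$ we have $C\theta e\le\frac c2e^2/(1+e)+C'\theta^2$. Summing over cubes and averaging over levels, the empirical excess risk satisfies
$$|\mathcal E_{\rm emp}(f)-\mathcal E(f)|\le\tfrac12\mathcal E(f)+C(\theta^2+h^{2r}).\tag{13}$$

At the minimizer each summand of (10) is $O(m)$, so $|\hat f_\tau|\le Cm$ and (13) applies to $\hat f$. It also applies to any bounded feasible $f^\circ$ with $\|g^\circ_\tau\|^2_{\mathcal H_\omega}\le C\omega^{-d}$. Comparing objectives and using (11),
$$\mathcal E(\hat f)\le C\Big(\max_\tau\sup_{\mathcal X}|f_\tau^\circ-\mu_\tau|^2+\frac{L^d\log m}{m\omega^d}+\omega^{2r}\Big).\tag{14}$$

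*Comparison functions.* In case 1, cut $\mu_\tau$ off outside $\mathcal X$ and apply $S_\omega$. The error is $O(\omega^r)$. Sorting does not increase the risk (see also Fakoor et al., 2023). Indeed, it leaves $\sum_\tau\max(f_\tau-y,0)$ unchanged and maximizes $\sum_\tau\tau f_\tau$.

In case 2, and in case 3 with $d=1$ or $r\le4$, use Lemmas 2 and 4.

If $q$ is bounded, add the offset $Cj\omega^r$ to the $j$-th function of case 1. If $D$ is bounded, the functions of case 1 are already ordered at levels spaced by a large multiple of $\omega^r$. Linear interpolation between these levels has error $O(\omega^r)$, because $\partial_\tau\mu_\tau\le M$.

In each case (14) gives the claim. ■

### 4.3 Lower Bound

The next theorem shows that case 2 is sharp to leading order in $r$. It is simultaneous in the parameters, so it covers cross-validation and any other data-dependent choice in the stated range.

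**Theorem 10 (Cost of Non-Crossing Constraints)** *Let $d\ge5$ and $r\ge12$. There are a number $\gamma_1$ with*
$$\gamma_1<r\qquad\text{and}\qquad\gamma_1\le\frac r2+3\sqrt r,$$
*a constant $M$, and one distribution in $\mathcal P(r,d,M)$ with the following property. Let $K,\eta>0$, and let $q=q(m)$ satisfy $\sqrt m\le q\le m$. With probability tending to one, every constrained estimate satisfies*
$$\mathcal E(\hat f)\ge m^{-2\gamma_1/(2\gamma_1+d)-\eta},$$
*simultaneously for all $\omega>0$, all $\lambda\ge m^{-K}$ and all $Z$.*

**Proof** Again it suffices to take $\eta$ small and to lose a factor $L^C$, with $C$ depending only on $d$. Wide kernels will fail by Lemma 7, and narrow kernels because they fit the noise.

*Step 1: Parameters.* We use template (a) and set $\gamma_1=\gamma_0+3/2$. For $r\ge37$ the choice (9) gives $\gamma_1\le r/2+3\sqrt r<r$.

For $12\le r\le36$ only $\gamma_1<r$ needs proof. Take $k_2=3$ and $k_1=\lfloor r/3\rfloor$, and write $r=3k_1+i$ with $0\le i\le2$. Then $J-r=2k_1+1-i$, and (8) requires
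$$\beta\ge\frac{4k_1+1-i}{k_1+i},\qquad\beta\ge\frac{8k_1+1-i}{3k_1+i-6}.$$
For $r=12$ take $\beta=11/2$, where $J-r=9$. For $r\ge13$ take $\beta=32/7$, where $J-r\ge7$. In both cases $(J-r)/\beta>3/2$.

*Step 2: The distribution.* Write $x'=(x_1,x_2)$ and $z=(x_3,x_4,x_5)$ for groups of coordinates. Choose disjoint squares in $[-\frac12,0]^2$ with centers $o_i$ and radii $s_i=1/(10i^2)$, $i\ge1$. Let $\vartheta$ be smooth, with $|\vartheta|\le1$, $|\vartheta'|\le5$, and $\vartheta=(-1)^j$ on $[j-\frac14,j+\frac14]$ for all integers $j$. Define
$$\mu_\tau(x)=\tau|z|^2+\sum_{i\ge1}s_i^{r+1}\big[\tau A_{2^i}+\vartheta(2^i\tau)B_{2^i}\big]\Big(\frac{x'-o_i}{s_i}\Big),\tag{15}$$
with $|z|^2$ cut off smoothly outside $\mathcal X$.

By (7), the series converges in $C^r$, and $|z|^2\le\partial_\tau\mu_\tau\le C$ on $\mathcal X$. Since $|z|^{-2}$ is locally integrable in three dimensions, the distribution belongs to $\mathcal P(r,d,M)$ for some $M$.

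Given $m$, choose $n=2^i$ so that $\sigma=n^{-1/J}$ satisfies $\sigma^\beta\asymp m^{-1/(2\gamma_1+d)}$. From now on put $h=s_i\sigma^\beta$ and $a=s_i^{r+1}\sigma^{(\beta+1)r}$. Write $\approx$ for equality up to constants and powers of $\log m$. Then
$$h\approx m^{-1/(2\gamma_1+d)},\qquad h^3(na)^2\approx h^{2\gamma_1}\approx\frac1{mh^d},\qquad na\le h^4\sigma^{2k_1k_2}.\tag{16}$$
The last inequality follows from (6) for the monomial $u_2^{2k_2}$. It implies $\sigma^{1+k_1}\ge\sqrt{na}$ and $n\le1/(na)=o(\sqrt m)$.

*Step 3: Wide kernels, $\omega\ge hL$.* Take disjoint cubes $Q\subset\mathcal X$ of radius $h$, centered on the set $\{x'=o_i,\ z=0\}$, whose union $\Omega$ has volume $\asymp h^5$. On each of them
$$\mu_\tau=n\tau(aG+\pi)+\vartheta(n\tau)\,aH,\qquad\pi=|z|^2/n.$$
Give the core the radius $\sqrt{\kappa na/3}\le h$ in the three coordinates $z$, and the radius $h$ in the coordinates beyond the fifth. Then $\pi\le\kappa a$ on the core.

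The volume of a core is at least $ch^{d-3}\sigma^{1+k_1}(na)^{3/2}\ge ch^{d-3}(na)^2$. By (16), $m$ times the last quantity is $\approx h^{-6}$. Subdivide each core into a bounded number of small boxes. A union bound shows that, with probability tending to one, the training inputs are $\kappa$-dense in every core.

For each integer $j\in[n/3,2n/3]$, at least $q/(4n)$ levels in $\mathcal T$ satisfy $|n\tau-j|\le1/4$. Given $Q$, let $\tau_j$ be the one among them with the smallest mean error on $Q$. Since $m^{-3r}\le\kappa a$ for large $m$, (12) lets us apply Lemma 7 with $t_j=n\tau_j$ and $g_j=\hat f_{\tau_j}$. Averaging over the cubes gives
$$\frac1{|\mathcal T|}\sum_\tau\langle|\hat f_\tau-\mu_\tau|\rangle_\Omega\ge c\,na.$$
On $\Omega$ we have $G\le C\sigma^{-2k_1k_2}$, so $\partial_\tau\mu_\tau\le Ch^2$ by (16). Jensen's inequality and (11) yield
$$\mathcal E(\hat f)\ge c\,h^5\,\frac{(na)^2}{h^2}\approx h^{2\gamma_1},$$
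as required.

*Step 4: An identity which the constraints do not affect.* Let bars denote averages over $\tau\in\mathcal T$, and put
$$\varepsilon=\frac1m+\frac1{|\mathcal T|}\sum_\tau\int_{\mathcal X}|\hat f_\tau-\mu_\tau|.$$
By (11), it remains to show that $\varepsilon\ge m^{-\gamma_1/(2\gamma_1+d)}L^{-C}$ for $\omega<hL$. We may assume that $\varepsilon$ is below a small constant.

Adding one function to all $g_\tau$ preserves feasibility. Optimality with respect to this common shift gives
$$\lambda\bar g=\frac1m\sum_{i=1}^m\bar\alpha_i\,k_\omega(x_i,\cdot),\qquad\alpha_{\tau,i}\in\partial l_\tau\big(y_i-\hat f_\tau(x_i)\big)\subset[-1,1],\tag{17}$$
where $\bar g$ is the average of the $\hat g_\tau$.

On $\mathcal X_1=[\frac12,1]^d$ we have $\mu_\tau=\tau|z|^2$. There $\bar g+\bar b$ is within $\varepsilon$, in $L_1$, of the nonconstant function $\bar\tau|z|^2$. Hence $\int|\bar g|\ge c$. Integrating the absolute value of (17) gives $\lambda\omega^{-d}\le C$.

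*Step 5: Very narrow kernels, $\omega\le m^{-1/d}L^{-2}$.* Outside a set of volume $O(L^{-d})$, every point has distance at least $m^{-1/d}/L$ from all training inputs. At such points (17) gives $|\bar g|\le m^Ke^{-L^2/2}$. So $\bar g+\bar b$ is almost constant on almost all of $\mathcal X_1$, and $\varepsilon\ge c$.

*Step 6: The remaining widths, $m^{-1/d}L^{-2}\le\omega\le hL$.* Put $\nu=m\omega^d\ge L^{-2d}$ and $\mathcal X_0=[0.7,0.8]^d$. Let $x^+$ be $x$ with its second coordinate increased by $\omega$. Write $y_i=\mu_{\xi_i}(x_i)$, and let $e_i$ be the average over $\tau$ of $\tau-\mathbf 1\{\xi_i<\tau\}$. The $e_i$ are independent, centered, bounded by $1$ and independent of the inputs, and $\mathbf Ee_i^2\ge c$. Define
$$W(x)=\frac1\nu\sum_ie_i\big[k_\omega(x_i,x)-k_\omega(x_i,x^+)\big],\qquad\Psi=\int_{\mathcal X_0}\min\big(|W|,\nu^{-1/2}\big).$$
We bound $\Psi$ from both sides.

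On $\mathcal X_0$ we have $\mathbf EW^2\asymp\nu^{-1}$ and $\mathbf EW^4\le C(\nu^{-2}+\nu^{-3})$. The Paley–Zygmund inequality gives $\mathbf E\Psi\ge c\nu^{-1/2}L^{-2d}$. For small $\eta$ this exceeds $m^{-1/2}$ by a power of $m$.

Changing one observation changes $\Psi$ by at most $C/m$, so its deviations are $O(\sqrt{\log m/m})$ with high probability (McDiarmid, 1989). Also $\Psi$ is Lipschitz in $\omega$ with a constant polynomial in $m$. A union bound over a grid of widths shows that, with probability tending to one,
$$\Psi\ge c\,\nu^{-1/2}L^{-2d}\qquad\text{for all }\omega\text{ in the range}.\tag{18}$$

For the upper bound, (17) gives
$$W(x)=\lambda\omega^{-d}\big[\bar g(x)-\bar g(x^+)\big]+\frac1\nu\sum_i(e_i-\bar\alpha_i)\big[k_\omega(x_i,x)-k_\omega(x_i,x^+)\big].$$
On $\mathcal X_1$ the true quantiles do not depend on the second coordinate. Inputs outside $\mathcal X_1$ contribute $O(e^{-c/\omega^2})$ on $\mathcal X_0$. Hence
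$$\Psi\le C\varepsilon+\frac Cm\sum_{x_i\in\mathcal X_1}|e_i-\bar\alpha_i|.\tag{19}$$

Tile $\mathcal X_1$ by cubes $Q$ of radius between $\omega/2L$ and $\omega/L$, and put $\varepsilon_{\tau,Q}=2\sup_Q|\hat f_\tau-\mu_\tau|$. By (1) and (12), the average of $\varepsilon_{\tau,Q}$ over $\tau$ and $Q$ is at most $C\varepsilon$. For $x_i\in Q$ we have $|y_i-\mu_\tau(x_i)|\ge\frac34|\xi_i-\tau|$. Therefore $\alpha_{\tau,i}=\tau-\mathbf 1\{\xi_i<\tau\}$ unless $|\xi_i-\tau|\le\varepsilon_{\tau,Q}$.

By the relative deviation bound for VC classes (Vapnik, 1998), with probability tending to one every box $E\subset\mathcal X\times[0,1]$ contains at most $2m\Pr(E)+C\log m$ of the pairs $(x_i,\xi_i)$.

Fix $t>0$. For each $\tau$, we count the pairs with $|\xi_i-\tau|\le t$ using a single box, and we use one further box for each cube with $\varepsilon_{\tau,Q}>t$. On average over $\tau$ there are at most $C(\varepsilon/t)(L/\omega)^d$ such cubes. So (19) becomes
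$$\Psi\le C\Big(\varepsilon+t+\frac{\varepsilon L^d\log m}{t\nu}+\frac{\log m}m\Big).$$
Take $t=(\varepsilon L^d\log m/\nu)^{1/2}$ and compare with (18). This gives
$$\varepsilon\ge c\min\Big\{\nu^{-1/2}L^{-2d},\ \frac{L^{-5d}}{\log m}\Big\}.$$
Since $\nu\le mh^dL^d\le Cm^{2\gamma_1/(2\gamma_1+d)}L^d$, this is the bound required in Step 4. ■

**Example** Take $d=r$ and let $r\to\infty$. The excess risk of the sorted estimate is at most $m^{-2/3+\eta}$. For the level grids and parameter range of Theorem 10, the best worst-case exponent of the constrained estimate tends to $1/2$. To leading order in $r$, the constraints have the same effect on the rate as doubling the input dimension.

## 5. Discussion and Extensions

Constraining and sorting both return quantile functions which are ordered at the constraint points, but they use the function class differently. The constrained estimate must be ordered while it stays in the kernel space. The sorted estimate may leave that space, since sorting creates kinks. Theorem 8 measures the value of this freedom, and Theorems 9 and 10 show that it appears in the pinball risk.

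**Scope of the Lower Bound** The distribution (15) was built to be difficult, and we do not claim that typical data behave like it. Experiments with a few levels, such as those of Takeuchi et al. (2006), fall under case 3 of Theorem 9, where no rate is lost. The warning concerns estimation of the whole conditional distribution under strongly heteroscedastic noise.

**Other Function Classes** Lemma 7 uses only a bound on derivatives of one high order. It does not depend on the loss function or on the optimization method. It also needs the constraints only on a sufficiently dense set, which is why imposing them at the training inputs already causes the loss.

**Future Work** The exact value of $\gamma(r,d)$ for $d\ge2$ and $r\ge5$ remains open. Theorem 10 does not cover $2\le d\le4$, or $5\le r\le11$, or regularization constants below every power of $1/m$.

## Appendix A. Three and Four Derivatives

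We complete the proof of Lemma 4 for $r\in\{3,4\}$. Let $\mathcal V$ be the cubic polynomials, and let the diameter $\varrho\le1$ of $I$ be a small constant depending on $d$. The remainder $v=f-Tf$ satisfies
$$|\partial^\alpha v(x)|\le Ch^r(1+|x|)^4\qquad(|\alpha|\le3,\ x\in\mathbb R^d).$$
For each $\Lambda\in\mathcal D$ we construct a positive measure $\nu_\Lambda$ on $\mathbb R^d$ which agrees with $\Lambda$ on $\mathcal V$. We then show that $\nu_\Lambda(v)$ and its derivative in $\Lambda$ are $O(h^r)$. Lemma 3 applies with $\Phi_f(\Lambda)=\nu_\Lambda(f)$.

### A.1 Construction

Let $\bar x$, $\Sigma\succ0$ and $\Theta$ be the mean, the covariance and the third central moment tensor of $\Lambda$. They are polynomial functions of $\Lambda$. We have $\operatorname{tr}\Sigma\le1$ and, by the Cauchy–Schwarz inequality,
$$|\Theta(a_1,a_2,a_3)|\le\varrho\,|a_1|\,|\Sigma^{1/2}a_2|\,|\Sigma^{1/2}a_3|.\tag{20}$$
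For $s>0$ put $\psi(s)=-s\chi'(s)\ge0$. This function is supported in $[1,2]$, and $\int\psi(s)\,ds/s=1$. For $t>0$ define
$$\chi_t=\chi(\Sigma/t),\qquad\psi_t=\psi(\Sigma/t),\qquad V_t=\Sigma(\Sigma+t)^{-1},$$
$$w_t=\frac{\operatorname{tr}\psi_t}{2d},\qquad\Theta_t=\Theta(\psi_t\cdot,\chi_t\cdot,\chi_t\cdot).$$
Both $w_t$ and $\Theta_t$ vanish unless $[t,2t]$ contains an eigenvalue of $\Sigma$. Such $t$ form a set $\Pi\subset(0,1]$ with $\int_\Pi dt/t\le d\log2$.

Since $\int w_t\,dt/t=1/2$ and $V_t\preceq\Sigma/t$,
$$w:=\int w_t\,dt\le\tfrac12,\qquad V_0:=\frac{\Sigma-\int w_tV_t\,dt}{1-w}\succ0.$$
Let $\mathcal G_V$ denote expectation under the normal distribution $\mathcal N(\bar x,V)$, and set
$$\nu_\Lambda(\varphi)=(1-w)\,\mathcal G_{V_0}\varphi+\int_\Pi\Big[w_t\,\mathcal G_{V_t}\varphi+\frac1{2t}\big\langle\Theta_t,\mathcal G_{V_t/2}\nabla^3\varphi\big\rangle\Big]dt.\tag{21}$$

### A.2 Properties

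*Moments.* The Gaussian terms in (21) have total mass $1$, mean $\bar x$, covariance $\Sigma$ and no third central moment. Differentiating $\Theta(\chi_t\cdot,\chi_t\cdot,\chi_t\cdot)$ in $t$ shows that
$$\langle\Theta,S\rangle=3\int\langle\Theta_t,S\rangle\,\frac{dt}t$$
for every symmetric tensor $S$. For cubic $\varphi$, the last term of (21) is therefore $\frac16\langle\Theta,\nabla^3\varphi\rangle$. Hence $\nu_\Lambda=\Lambda$ on $\mathcal V$.

*Positivity.* We have $\|\psi_tV_t^{-1/2}\|\le Cw_t$ and $\|\Sigma^{1/2}\chi_tV_t^{-1/2}\|\le\sqrt{3t}$. By (20), the tensor $\Theta_t$ with $V_t^{-1/2}$ applied in each argument has norm at most $C\varrho\,t\,w_t$.

Three Gaussian integrations by parts replace $\nabla^3$ by this tensor paired with a cubic Hermite polynomial in the standardized variable. A cubic polynomial times the density of $\mathcal N(0,\frac12\mathrm{Id})$ is dominated by a multiple of the standard normal density. Thus
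$$\frac1{2t}\big|\langle\Theta_t,\mathcal G_{V_t/2}\nabla^3\varphi\rangle\big|\le C\varrho\,w_t\,\mathcal G_{V_t}|\varphi|.\tag{22}$$
This holds for all $\varphi$ of polynomial growth, with derivatives understood as distributions. For small $\varrho$ it shows that $\nu_\Lambda$ is a positive measure, and that $\nu_\Lambda(v)=O(h^r)$.

*Lipschitz bound.* Let a dot denote differentiation in a unit direction of $\Lambda$. The derivatives of $\bar x$, $\Sigma$ and $\Theta$ are $O(1)$. Those of $\chi_t$, $\psi_t$, $w_t$ and $V_t$ are $O(1/t)$. Hence $\dot w$ and $\dot V_0$ are $O(1)$.

Also $\dot\Theta_t=O(1)$. Indeed, when the derivative falls on one of the three matrices, (20) and the symmetry of $\Theta$ give a factor $O(\sqrt t)$ for each of the other two.

Finally,
$$(\mathcal G_V\varphi)^{\cdot}=\mathcal G_V\big(\langle\dot{\bar x},\nabla\varphi\rangle+\tfrac12\langle\dot V,\nabla^2\varphi\rangle\big).$$
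In the last term of (21) we combine this formula with (22), applied to $\langle\dot{\bar x},\nabla v\rangle+\frac14\langle\dot V_t,\nabla^2v\rangle$. So no derivative of $v$ beyond the third is needed.

For $\varphi=v$, the first term of (21) thus has derivative $O(h^r)$, and the integrand has derivative $O(h^r/t)$. Since $\int_\Pi dt/t\le d\log2$, the derivative of $\nu_\Lambda(v)$ is $O(h^r)$. As $\mathcal D$ is convex, this is the required Lipschitz bound. ■
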